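# A Regularized Tseng Method with a Maximal Monotone Regularizer for Common Variational Inclusion Problems and Its Application to Elastic Net Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finitely many monotone inclusions with Lipschitz continuous single-valued parts and a common solution in a real Hilbert space. The regularized Tseng method of Taiwo and Reich selects a common solution by means of a strongly monotone, Lipschitz continuous operator. At the cost of one more resolvent per iteration, we allow an arbitrary maximal monotone term in this operator. For positive, vanishing and nonsummable regularization parameters, we prove strong convergence whenever a certain duality gap is zero, even if the selecting variational inequality has no solution in the usual sense. If the solution set meets the closure of the domain of the regularizer, the gap condition is also necessary for convergence on all instances of a replicated form of the problem. For a linear added term, the method converges on all problems whose solution set meets its domain if and only if that term satisfies a sector condition. We give applications to split feasibility problems and to elastic net selection with infinitely many predictors.

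**Keywords:** duality gap; Hilbert space; inclusion problem; maximal monotone regularizer; strong convergence; Tseng algorithm

**MSC:** 47H05; 47J20; 47J25; 49J40; 62J07

## 1. Introduction

Many models in optimization, inverse problems and statistical learning lead to variational inclusions with more than one solution. An iterative method should then select a solution with prescribed properties, and in infinite dimensions it should approach that solution in norm.

Let $\mathcal H$ be a real Hilbert space, $S:\mathcal H\rightrightarrows\mathcal H$ a maximal monotone operator and $T:\mathcal H\to\mathcal H$ a monotone operator. When $T$ is cocoercive, the inclusion $0\in(T+S)u$ can be solved by forward-backward splitting [1]. Tseng [2] added a second forward step and obtained weak convergence for Lipschitz continuous $T$. We are concerned with the common variational inclusion problem

$$\text{find } u\in\Omega:=\bigcap_{i\in[I]}(T_i+S_i)^{-1}(0),\qquad [I]:=\{1,\dots,I\},\tag{1}$$

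where each $S_i$ is maximal monotone, each $T_i$ is monotone and Lipschitz continuous, and $\Omega\neq\emptyset$. A strongly monotone operator $\mathcal R$, called the regularizer, selects a solution through the variational inequality

$$\text{find } x\in\Omega \text{ and } g\in\mathcal Rx \text{ such that } \langle g,w-x\rangle\ge0\quad\forall w\in\Omega.\tag{2}$$

Taiwo and Reich [3] proposed a regularized Tseng method for (1) with self-adaptive step sizes. Their main result [3, Theorem 1] asserts strong convergence to the solution of (2) when $\mathcal R$ is single-valued and Lipschitz continuous on $\mathcal H$, and the regularization parameters satisfy $\tau_n\to0$, $\sum\tau_n=\infty$ and

$$|\tau_{n+1}-\tau_n|/\tau_n^2\to0.\tag{3}$$

Conditions such as (3) can often be removed by an argument of Maingé [4]. The restriction on $\mathcal R$ is more serious. It is shared by the hybrid steepest descent method [5] and its extensions in [6,7], and it excludes $\ell_1$ penalties, total variation and differential operators.

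Set-valued operators $\mathcal R$ are admitted by the penalty schemes of Attouch, Czarnecki and Peypouquet [8] and of Boţ and Csetnek [9]. Their results for general operators assume that the sum of $\mathcal R$ and the normal cone of $\Omega$ is maximal monotone. They also assume a summability condition linking the parameters to the geometry of the constraint. Recent diagonal methods likewise work under a condition of the latter type [10] or assume that the hierarchical inequality is solvable [11]. These works also cover outer problems that are not strongly monotone, which we do not consider.

Solvability is a real restriction. If $\mathcal R$ is the subdifferential of the elastic net penalty on $\ell_2$, then (2) has no solution unless the penalty-minimizing point of $\Omega$ is finitely supported.

In this paper we take $\mathcal R=\mathcal F+\mathcal G$, where $\mathcal F$ is $\gamma$-strongly monotone and Lipschitz continuous, and $\mathcal G$ is any maximal monotone operator. Every maximal monotone, $\gamma$-strongly monotone operator has this form. We show that the behavior of the method is governed by the *gap*

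$$\Delta:=\inf_{z\in\Omega,\ p\in\mathcal H}\Gamma(z,p),\qquad \Gamma(z,p):=\sup_{(u,g)\in\operatorname{gr}\mathcal R,\ w\in\Omega}\big\{\langle g,z-u\rangle+\langle p,w-u\rangle\big\}.\tag{4}$$

Our results are as follows.

- If $\Delta=0$, the method converges strongly without (3) (Theorem 1). This covers every solvable problem (2), and hence [3, Theorem 1]. It also covers three classes of problems in which (2) need not be solvable (Proposition 1).
- Suppose that $\Omega$ meets the closure of $\operatorname{dom}\mathcal G$. For a replicated form of the problem, the worst-case oscillation of the iterates lies between $\sqrt{\Delta/\gamma}$ and $4\sqrt{\Delta/\gamma}$. For that form, $\Delta=0$ is therefore necessary and sufficient (Theorem 2).
- For linear $\mathcal G$, the method converges on all problems with $\Omega\cap\operatorname{dom}\mathcal G\ne\emptyset$ if and only if $\mathcal G$ satisfies a sector condition (Theorem 3). No replication is involved here.

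The function $\Gamma$ is the sum of the Fitzpatrick function [12] of $\mathcal R$ at $(z,-p)$ and the support function of $\Omega$ at $p$. Related gap functions, generalized sums and duality arguments appear in [13–15]. Convergence without a constraint qualification has a precedent for subdifferentials in the product formula of Kato and Masuda [16]. Theorem 3 is a counterpart of Matolcsi's theorem [17], which links closed sectorial forms to Trotter's formula for projections.

Section 2 collects the tools we need. Section 3 contains the algorithm, its convergence analysis and the converse results. Section 4 presents two applications, Section 5 gives an example of divergence in the plane, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For a nonempty closed convex set $C$, we denote by $P_C$, $d(\cdot,C)$, $i_C$ and $N_C=\partial i_C$ its metric projection, distance function, indicator function and normal cone. Its support function is $\sigma_C(q):=\sup_{w\in C}\langle q,w\rangle$. The oscillation of a sequence is

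$$\operatorname{osc}(u_n):=\limsup_{m,n\to\infty}\|u_n-u_m\|.$$

It vanishes exactly when the sequence converges strongly.

**Definition 1.** An operator $M:\mathcal H\rightrightarrows\mathcal H$ is *$\gamma$-strongly monotone*, where $\gamma>0$, if

$$\langle g-f,u-x\rangle\ge\gamma\|u-x\|^2\qquad\forall (u,g),(x,f)\in\operatorname{gr}M.$$

It is *monotone* if this holds with $\gamma=0$, and *maximal monotone* if, in addition, it has no proper monotone extension.

Subdifferentials of proper lower semicontinuous convex functions are maximal monotone, as are monotone Lipschitz continuous mappings on $\mathcal H$.

**Lemma 1** ([18]). *A monotone operator $M$ is maximal if and only if $M+t\,\mathrm{Id}$ is surjective for some (equivalently, every) $t>0$. If $M$ and $N$ are maximal monotone, then:*

*(a) the resolvent $J_{\lambda M}:=(\mathrm{Id}+\lambda M)^{-1}$ is nonexpansive for each $\lambda>0$;*

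*(b) the sets $M^{-1}(0)$ and $\overline{\operatorname{dom}M}$ are closed and convex, and $\operatorname{gr}M$ is sequentially weak-strong closed;*

*(c) $M+N$ is maximal monotone if $\operatorname{dom}M$ meets the interior of $\operatorname{dom}N$;*

*(d) if $M$ is $\gamma$-strongly monotone, then $M^{-1}$ is a $1/\gamma$-Lipschitz mapping defined on all of $\mathcal H$.*

**Lemma 2** ([19]). *A proper lower semicontinuous convex function on a Hilbert space is the supremum of its continuous affine minorants. A convex function with values in $[-\infty,\infty]$ that is finite at a point and bounded above near it has a subgradient at that point.*

**Lemma 3** ([20]). *Let $K$ be a closed convex subset of a reflexive Banach space $V$, and let $\mathcal A:V\to V^*$ be monotone and hemicontinuous. Suppose that, for some $v\in K$, we have $\langle\mathcal Au,u-v\rangle/\|u\|_V\to\infty$ as $\|u\|_V\to\infty$. Then there is $z\in K$ with $\langle\mathcal Az,w-z\rangle\ge0$ for all $w\in K$.*

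**Lemma 4** ([21]). *Let $\Psi_n\ge0$, $s_n\in(0,1)$, $\sum s_n=\infty$ and $b\ge 0$. If $\Psi_{n+1}\le(1-s_n)\Psi_n+s_nb_n$ for all large $n$ and $\limsup b_n\le b$, then $\limsup\Psi_n\le b$.*

Lemma 4 is usually stated for $b=0$. The general case follows by considering $(\Psi_n-b)^+$.

## 3. Regularized Tseng Method with a Maximal Monotone Regularizer

Throughout this section, $\mathcal F:\mathcal H\to\mathcal H$ is $\gamma$-strongly monotone and $L$-Lipschitz continuous, and $\mathcal G:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone. By Lemma 1, $\mathcal R:=\mathcal F+\mathcal G$ is maximal monotone and $\gamma$-strongly monotone.

### 3.1. The Gap

In this subsection, $\Omega$ is any nonempty closed convex set. For $z\in\Omega$ and $p\in\mathcal H$, we have $\Gamma(z,p)=e_1+e_2$, where

$$e_1:=\sup_{(u,g)\in\operatorname{gr}\mathcal R}\langle g+p,z-u\rangle,\qquad e_2:=\sup_{w\in\Omega}\langle p,w-z\rangle.\tag{5}$$

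By maximality, $e_1\ge0$, with equality exactly when $-p\in\mathcal Rz$. Also, $e_2\ge0$, with equality exactly when $p\in N_\Omega(z)$. Hence $\Delta\in[0,\infty]$, and (2) is solvable if and only if the infimum in (4) is zero and is attained.

**Lemma 5.** *If $e_1<\infty$, then*

$$\langle g+p,u-z\rangle\ge\frac\gamma2\|u-z\|^2-2e_1\qquad\forall(u,g)\in\operatorname{gr}\mathcal R.$$

**Proof.** Put $\bar u=(u+z)/2$ and $\bar g=(g-p)/2$. Given $t>0$, Lemma 1 yields $(x,f)\in\operatorname{gr}\mathcal R$ with $f+tx=\bar g+t\bar u$. Then

$$\begin{aligned}\gamma\|u-x\|^2-e_1&\le\langle g-f,u-x\rangle+\langle -p-f,z-x\rangle\\&=2\langle\bar g-f,\bar u-x\rangle+\tfrac12\langle g+p,u-z\rangle\\&=-2t\|\bar u-x\|^2+\tfrac12\langle g+p,u-z\rangle.\end{aligned}$$

Moreover,

$$\gamma\|u-x\|^2+2t\|\bar u-x\|^2\ge\frac{2\gamma t}{\gamma+2t}\|u-\bar u\|^2.$$

Since $u-\bar u=(u-z)/2$, the assertion follows on letting $t\to\infty$. $\square$

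The next lemma gives a dual description of a positive gap.

**Lemma 6.** *Suppose that $\Omega\cap\overline{\operatorname{dom}\mathcal G}\ne\emptyset$ and $0<\delta<\Delta$. For every $\eta>0$, there are finitely many pairs $(x_j,g_j)\in\operatorname{gr}\mathcal R$ and positive weights $\theta_j$ with sum $1$ such that*

$$d\Big(\sum_j\theta_jx_j,\Omega\Big)\le\eta\qquad\text{and}\qquad\sum_j\theta_j\langle g_j,w-x_j\rangle\ge\delta\quad\forall w\in\Omega.\tag{6}$$

**Proof.** Let $\mathcal C$ be the convex hull of $\{(u,g,\langle g,u\rangle):(u,g)\in\operatorname{gr}\mathcal R\}$. Define a convex function on $\mathcal H\times\mathcal H$ by

$$\omega(a,b):=\inf\{t+\sigma_\Omega(b-g):(u,g,t)\in\mathcal C,\ d(u-a,\Omega)\le\eta\}.$$

It suffices to prove that $\omega(0,0)<-\delta$.

The interior of $K:=\{u:d(u,\Omega)\le\eta/2\}$ meets $\operatorname{dom}\mathcal R$. By Lemma 1(c,d), for each $b$ there is $(u_b,g_b)\in\operatorname{gr}\mathcal R$ with $b-g_b\in N_K(u_b)$, and $b\mapsto u_b$ is Lipschitz continuous. As $\Omega\subset K$, we have $\sigma_\Omega(b-g_b)\le\langle b-g_b,u_b\rangle$. Thus $\omega(a,b)\le\langle b,u_b\rangle$ whenever $\|a\|\le\eta/2$. In particular, $\omega$ is bounded above near the origin.

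Suppose that $\omega(0,0)\ge-\delta$. By Lemma 2, $\omega$ has a subgradient $(-p,z)$ at the origin. Let $(u,g)\in\operatorname{gr}\mathcal R$, $w\in\Omega$ and $q\in\mathcal H$. Then

$$\langle g,u\rangle+\sigma_\Omega(q)\ge\omega(u-w,g+q)\ge-\delta+\langle p,w-u\rangle+\langle z,g+q\rangle.$$

Replacing $q$ by large positive multiples of itself gives $\langle z,q\rangle\le\sigma_\Omega(q)$ for all $q$, so $z\in\Omega$. The choice $q=0$ now gives $\Gamma(z,p)\le\delta<\Delta$, a contradiction. $\square$

**Proposition 1.** *We have $\Delta=0$ in each of the following cases.*

*(a) Problem (2) has a solution $z$.*

*(b) $\mathcal G=\partial\varphi$, where $\varphi$ is proper, lower semicontinuous, convex and finite at some point of $\Omega$. In this case there is $z\in\Omega\cap\operatorname{dom}\varphi$ such that*

$$\langle\mathcal Fz,w-z\rangle+\varphi(w)-\varphi(z)\ge0\qquad\forall w\in\Omega.\tag{7}$$

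*(c) A reflexive Banach space $V$, continuously embedded in $\mathcal H$, contains $\operatorname{dom}\mathcal G$ and meets $\Omega$, and there is a monotone hemicontinuous operator $\mathcal A:V\to V^*$ such that, for every $v\in V$,*

$$\langle\mathcal Au,v\rangle=\langle g,v\rangle\quad\forall(u,g)\in\operatorname{gr}\mathcal R,\qquad\lim_{\|u\|_V\to\infty}\frac{\langle\mathcal Au,u-v\rangle}{\|u\|_V}=\infty.$$

*In this case there is $z\in\Omega\cap V$ such that $\langle\mathcal Az,w-z\rangle\ge0$ for all $w\in\Omega\cap V$.*

*(d) The domain of $\mathcal G$ is closed and meets $\Omega$.*

*In cases (a)–(c), the point $z$ satisfies $\inf_p\Gamma(z,p)=0$.*

**Proof.** Case (a) was noted after (5).

In cases (b) and (c), we construct a convex function $h:\mathcal H\to(-\infty,\infty]$ with weakly compact sublevel sets such that

$$h(z)=0,\qquad h\ge0\ \text{ on }\Omega,\qquad\langle g,u-z\rangle\ge h(u)\quad\forall(u,g)\in\operatorname{gr}\mathcal R.\tag{8}$$

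In case (b), let $z$ be the zero of $\mathcal F+\partial(\varphi+i_\Omega)$ provided by Lemma 1. It satisfies (7), and we take

$$h(u):=\langle\mathcal Fz,u-z\rangle+\gamma\|u-z\|^2+\varphi(u)-\varphi(z).$$

In case (c), Lemma 3 provides $z$. Put $M:=\|\mathcal Az\|_{V^*}+1$. By monotonicity and coercivity, there is $r>0$ such that

$$\langle\mathcal Au-\mathcal Az,u-z\rangle\ge M(\|u-z\|_V-r)^+\qquad\forall u\in V.$$

Set $h(u):=\langle\mathcal Az,u-z\rangle+M(\|u-z\|_V-r)^+$ on $V$ and $h:=\infty$ elsewhere. Then (8) holds. The sublevel sets of $h$ are convex, closed and bounded in $V$. They are therefore weakly compact in $V$, and hence in $\mathcal H$.

In both cases, consider $m(a):=\inf_{w\in\Omega}h(w+a)$. This function is convex and bounded below, and $m(0)=0$. The infimum is attained whenever it is finite, so $\{m\le s\}=\{h\le s\}-\Omega$ for every real $s$. This set is weakly closed, and thus $m$ is lower semicontinuous.

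Given $\varepsilon>0$, Lemma 2 yields $p$ with $m(a)\ge-\varepsilon-\langle p,a\rangle$ for all $a$. For $(u,g)\in\operatorname{gr}\mathcal R$ and $w\in\Omega$, we obtain

$$\langle g,u-z\rangle\ge h(u)\ge m(u-w)\ge-\varepsilon+\langle p,w-u\rangle.$$

That is, $\Gamma(z,p)\le\varepsilon$.

In case (d), suppose that $0<\delta<\Delta$. Let $\bar x_k$ be the barycenter $\sum_j\theta_jx_j$ given by Lemma 6 for $\eta=1/k$. If $(z,f)\in\operatorname{gr}\mathcal R$ and $z\in\Omega$, then (6), strong monotonicity and the convexity of the squared norm give

$$\delta\le\langle f,z-\bar x_k\rangle-\gamma\|z-\bar x_k\|^2.\tag{9}$$

Such a pair $(z,f)$ exists, so $\{\bar x_k\}$ is bounded. Let $z^*$ be one of its weak cluster points. Since $\operatorname{dom}\mathcal G$ is closed and convex, $z^*\in\Omega\cap\operatorname{dom}\mathcal G$. Taking $z=z^*$ in (9) and passing to the limit along a subsequence, we get $\delta\le0$, a contradiction. $\square$

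Case (c) is the variational setting of coercive monotone elliptic operators, which need not have a potential.

### 3.2. The Algorithm and Its Convergence

We return to problem (1) and its nonempty solution set $\Omega$. Let $L_*>0$ be a common Lipschitz constant of the operators $T_i$.

**Assumption 1.**

(A1) $\tau_n>0$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

(A2) $\{\mu_n\}$ and $\{\rho_n\}$ are nonnegative summable sequences.

---

**Algorithm 1: Regularized Tseng Method with a Maximal Monotone Regularizer**

**Initialization:** Choose $u_1\in\mathcal H$, $\mu\in(0,1)$ and $\lambda_1>0$.

**Step 1:** For $i\in[I]$, compute

$$y_n^i=J_{\lambda_nS_i}(u_n-\lambda_nT_iu_n-\lambda_n\tau_n\mathcal Fu_n).$$

**Step 2:** Choose $i_n\in\arg\max_{i\in[I]}\|y_n^i-u_n\|$ and put $y_n=y_n^{i_n}$.

**Step 3:** Compute

$$v_n=y_n-\lambda_n(T_{i_n}y_n-T_{i_n}u_n),\qquad u_{n+1}=J_{\lambda_n\tau_n\mathcal G}\,v_n.$$

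**Step 4:** Update

$$\lambda_{n+1}=\min\left\{\lambda_n+\rho_n,\ \frac{(\mu+\mu_n)\|y_n-u_n\|}{\|T_{i_n}y_n-T_{i_n}u_n\|}\right\},$$

where the quotient is $+\infty$ if its denominator vanishes. Increase $n$ by one and return to Step 1.

---

**Remark 1.** For $\mathcal G=0$, this is Algorithm 1 of [3]. The analysis there uses a point solving $0\in(T_i+S_i)u+\tau\mathcal Fu$ for all $i$ simultaneously. Such a point need not exist. Indeed, take $\mathcal H=\mathbb R$, $S_1=S_2=0$, $T_1u=u$, $T_2u=2u$ and $\mathcal Fu=u-1$. The two regularized inclusions have the distinct solutions $\tau/(1+\tau)$ and $\tau/(2+\tau)$. Our proof does not use regularized solutions, so it also fills this gap.

We use the notation

$$\alpha_n:=\lambda_n\tau_n,\qquad D_n:=\|y_n-u_n\|+\|v_n-u_{n+1}\|,\qquad g_{n+1}:=\mathcal Fu_{n+1}+\frac{v_n-u_{n+1}}{\alpha_n}.$$

By Step 3, $g_{n+1}\in\mathcal Ru_{n+1}$.

**Lemma 7.** *Under Assumption 1, the sequence $\{\lambda_n\}$ has a positive limit. For each $z\in\Omega$, there are $\kappa,K>0$ such that, for all large $n$, we have $\|u_{n+1}-u_n\|\le2D_n$ and*

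$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-\kappa D_n^2-2\alpha_n\langle g_{n+1},u_{n+1}-z\rangle+K\alpha_n^2\big(1+\|u_{n+1}-z\|^2\big).\tag{10}$$

**Proof.** Step 4 gives $\min\{\lambda_n,\mu/L_*\}\le\lambda_{n+1}\le\lambda_n+\rho_n$. Thus $\lambda_n\ge\min\{\lambda_1,\mu/L_*\}$, and $\lambda_n+\sum_{k\ge n}\rho_k$ is nonincreasing. This proves the first assertion.

Put $\nu=(1+\mu)/2$. For all large $n$,

$$\|v_n-y_n\|\le(\mu+\mu_n)\frac{\lambda_n}{\lambda_{n+1}}\|y_n-u_n\|\le\nu\|y_n-u_n\|.$$

Consequently, $\|u_{n+1}-y_n\|\le D_n$ and $\|u_{n+1}-u_n\|\le2D_n$.

By Steps 1 and 3, $u_n-v_n-\alpha_n\mathcal Fu_n\in\lambda_n(T_{i_n}+S_{i_n})y_n$. Since $z\in\Omega$, monotonicity yields

$$\begin{aligned}2\alpha_n\langle\mathcal Fu_n,y_n-z\rangle&\le2\langle u_n-v_n,y_n-z\rangle\\&=\|u_n-z\|^2-\|v_n-z\|^2-\|y_n-u_n\|^2+\|v_n-y_n\|^2.\end{aligned}$$

We also have

$$\|v_n-z\|^2=\|u_{n+1}-z\|^2+\|v_n-u_{n+1}\|^2+2\alpha_n\langle g_{n+1}-\mathcal Fu_{n+1},u_{n+1}-z\rangle.$$

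With $\kappa:=(1-\nu^2)/6$, these relations give

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-3\kappa D_n^2-2\alpha_n\langle g_{n+1},u_{n+1}-z\rangle+2\alpha_nE_n,$$

where

$$\begin{aligned}E_n&:=\langle\mathcal Fu_{n+1}-\mathcal Fu_n,u_{n+1}-z\rangle+\langle\mathcal Fu_n,u_{n+1}-y_n\rangle\\&\le\big(\|\mathcal Fz\|+3L\|u_{n+1}-z\|\big)D_n+2LD_n^2.\end{aligned}$$

For large $n$ we have $4L\alpha_n\le\kappa$, and Young's inequality gives

$$2\alpha_nE_n\le2\kappa D_n^2+\kappa^{-1}\alpha_n^2\big(\|\mathcal Fz\|+3L\|u_{n+1}-z\|\big)^2.$$

This proves (10). $\square$

**Theorem 1.** *Let $\Omega\ne\emptyset$ be the solution set of (1), and let Assumption 1 hold. Then the sequence generated by Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\|u_n-z\|^2\le\frac4\gamma\,\Gamma(z,p)\qquad\forall z\in\Omega,\ p\in\mathcal H.\tag{11}$$

*In particular, $\operatorname{osc}(u_n)\le4\sqrt{\Delta/\gamma}$.*

*If $\Delta=0$, then $\{u_n\}$ and all the sequences $\{y_n^i\}$ converge strongly to a point $x^*\in\Omega$. This point depends only on $\mathcal R$ and $\Omega$: it is the strong limit of $z_k\in\Omega$ whenever $\Gamma(z_k,p_k)\to0$.*

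**Proof.** We may assume that $\Gamma(z,p)=e_1+e_2<\infty$. Put $\Psi_n=\|u_n-z\|^2$. By Lemmas 5 and 7, for all large $n$,

$$(1+\gamma\alpha_n)\Psi_{n+1}\le\Psi_n+\alpha_n\beta_n,\tag{12}$$

where

$$\beta_n:=4e_1+2\langle p,u_{n+1}-z\rangle+K\alpha_n(1+\Psi_{n+1})-\kappa D_n^2/\alpha_n.$$

Since $\alpha_n\to0$, there is $K'>0$ with $\beta_n\le\frac\gamma2\Psi_{n+1}+K'$ for all large $n$. Then (12) gives $\Psi_{n+1}\le\max\{\Psi_n,2K'/\gamma\}$. Hence $\{u_n\}$ is bounded and $\{\beta_n\}$ is bounded above.

We claim that $\limsup\beta_n\le4\Gamma(z,p)$. If not, there is a subsequence along which $\beta_n\to\beta>4\Gamma(z,p)$ and $u_n\rightharpoonup w$ for some $w$. Along this subsequence, $D_n^2/\alpha_n$ is bounded, so $D_n\to0$. Therefore $u_{n+1}\rightharpoonup w$ and, by Step 2, $y_n^i-u_n\to0$ for every $i$. Step 1 gives

$$\frac{u_n-y_n^i}{\lambda_n}+T_iy_n^i-T_iu_n-\tau_n\mathcal Fu_n\in(T_i+S_i)y_n^i.$$

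The left-hand side tends strongly to zero along the subsequence. By Lemma 1(b,c), $w\in\Omega$. It follows that

$$\beta\le4e_1+2\langle p,w-z\rangle\le4e_1+2e_2\le4\Gamma(z,p),$$

a contradiction. This proves the claim.

Now apply Lemma 4 to (12) with $s_n=\gamma\alpha_n/(1+\gamma\alpha_n)$ and $b_n=\beta_n/\gamma$. This gives (11), and the bound on the oscillation follows.

If $\Delta=0$, then $\{u_n\}$ is a Cauchy sequence. By (11), its limit $x^*$ satisfies $\|x^*-z_k\|^2\le4\Gamma(z_k,p_k)/\gamma$. This gives the description of $x^*$ and shows that $x^*\in\Omega$. Finally, $x^*=J_{\lambda_nS_i}(x^*-\lambda_nT_ix^*)$, so

$$\|y_n^i-x^*\|\le(1+\lambda_nL_*)\|u_n-x^*\|+\alpha_n\|\mathcal Fu_n\|\to0.\qquad\square$$

**Corollary 1.** *Under the hypotheses of Theorem 1, Algorithm 1 converges strongly in each of the four cases of Proposition 1. In cases (a)–(c), its limit is the point $z$ described there. In particular, [3, Theorem 1] holds without condition (3).*

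**Proof.** Combine Proposition 1 and Theorem 1. For $\mathcal G=0$, problem (2) is solvable by Lemma 1(c,d). $\square$

The other two problems of [3] are included. One corresponds to $S_i=S$ for all $i$, and the other to $I=1$ and $T_1=\sum_ja_j\widetilde T_j$, a convex combination of monotone Lipschitz continuous operators.

### 3.3. Converse Results

From now on, the starting point and all parameters of Algorithm 1 are fixed arbitrarily, subject to Assumption 1. We call an instance of (1) *smooth and convex* if $I=1$, $S_1=0$ and $T_1$ is the Lipschitz continuous gradient of a convex function.

**Lemma 8.** *Let $Z_1\supset Z_2\supset\cdots$ be closed convex sets with $Z:=\bigcap_kZ_k\ne\emptyset$. Suppose that $x_k$ solves (2) with $Z_k$ in place of $\Omega$. Then there is a smooth and convex instance with solution set $Z$ for which the iterates of Algorithm 1 have a subsequence satisfying $\|u_{n_k}-x_k\|\to0$.*

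**Proof.** Put $\Lambda=\mu/(\lambda_1+\sum_n\rho_n)$. Let $\mathcal B$ be the set of nonnegative sequences $c\in\ell_1$ with $\|c\|_1\le\Lambda$. For $c\in\mathcal B$, define

$$T_c:=\sum_kc_k(\mathrm{Id}-P_{Z_k}).$$

Since $\|u-P_{Z_k}u\|\le d(u,Z)$, the series converges and $T_cu$ is jointly continuous in $(c,u)$. The operator $T_c$ is $\Lambda$-Lipschitz continuous and is the gradient of the convex function $\frac12\sum_kc_kd(\cdot,Z_k)^2$. Its zero set is $\bigcap_{c_k>0}Z_k$.

Let $u_n(c)$ denote the iterates for $I=1$, $S_1=0$ and $T_1=T_c$. The quotient in Step 4 is at least $\mu/\Lambda\ge\lambda_n+\rho_n$. Hence the step sizes do not depend on $c$, and each map $c\mapsto u_n(c)$ is continuous on $\mathcal B$.

Start with $c_1=\Lambda/2$. Suppose that $c_1,\dots,c_k>0$ have been chosen, and put $c^{(k)}=(c_1,\dots,c_k,0,\dots)$. The zero set of $T_{c^{(k)}}$ is $Z_k$, so $u_n(c^{(k)})\to x_k$ by Corollary 1. By continuity, there are $n_k>n_{k-1}$ and $\varepsilon_k>0$ such that

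$$\|u_{n_k}(c)-x_k\|<1/k\qquad\text{whenever } c\in\mathcal B\text{ and }\|c-c^{(k)}\|_1\le\varepsilon_k.$$

Set $c_{k+1}=\frac12\min\{c_k,\varepsilon_k\}$. The resulting sequence $c$ is positive, belongs to $\mathcal B$ and satisfies $\|c-c^{(k)}\|_1\le\varepsilon_k$ for all $k$. Thus $T_c$ has the required properties. $\square$

We next define the *replicated problem*. It is obtained by adding one idle real variable and passing to the consensus formulation familiar from scenario aggregation [22]. Let

$$\widehat{\mathcal H}:=L^2([0,1];\mathcal H\times\mathbb R).$$

Let $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$ act pointwise by $(u,s)\mapsto(\mathcal Fu,\gamma s)$ and $(u,s)\mapsto\mathcal Gu\times\{0\}$, respectively. Let $\widehat\Omega$ be the set of constant functions with values in $\Omega\times\{0\}$.

The operator $\widehat{\mathcal F}$ is Lipschitz continuous and $\gamma$-strongly monotone. The operator $\widehat{\mathcal G}$ is maximal monotone by Lemma 1, since its resolvent can be computed pointwise. We write $\widehat{\mathcal R}=\widehat{\mathcal F}+\widehat{\mathcal G}$.

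**Theorem 2.** *Let $\Omega\subset\mathcal H$ be a closed convex set that meets $\overline{\operatorname{dom}\mathcal G}$, and let $\Delta$ be given by (4). Run Algorithm 1 in $\widehat{\mathcal H}$ with $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$, using any fixed starting point and parameters satisfying Assumption 1. Let $\Theta$ be the supremum of $\operatorname{osc}(u_n)$ over all instances of (1) in $\widehat{\mathcal H}$ with solution set $\widehat\Omega$. Then*

$$\sqrt{\Delta/\gamma}\le\Theta\le4\sqrt{\Delta/\gamma}.$$

*Smooth and convex instances suffice for the lower bound. In particular, the method converges strongly on all instances with solution set $\widehat\Omega$ if and only if $\Delta=0$.*

**Proof.** Integrating the expression in (4) over $[0,1]$ shows that the gap function of the replicated problem, evaluated at the constant functions $(z,0)$ and $(p,0)$, is at most $\Gamma(z,p)$. The upper bound therefore follows from Theorem 1.

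For the lower bound, let $0<\delta<\Delta$ and put $r=\sqrt{\delta/(2\gamma)}$. Let $\Pi_k$ be the orthogonal projection in $\widehat{\mathcal H}$ that averages over the dyadic intervals of length $2^{-k}$. Define the closed convex sets

$$C_k:=\{W\in\widehat{\mathcal H}:d(\Pi_kW,\widehat\Omega)\le1/k\}.$$

They decrease, because $\Pi_k=\Pi_k\Pi_{k+1}$ and $\Pi_k$ fixes $\widehat\Omega$ pointwise. Their intersection is $\widehat\Omega$, because $\Pi_kW\to W$.

We construct pairs $(X_k,G_k)\in\operatorname{gr}\widehat{\mathcal R}$ with $X_k\in C_k$ such that

$$\langle G_k,W-X_k\rangle\ge\delta/2\qquad\forall W\in\widehat\Omega,\tag{13}$$

$$\langle G_l,X_k-X_l\rangle\ge0\quad\text{and}\quad\|X_k-X_l\|^2\ge\delta/\gamma\qquad\forall l<k.\tag{14}$$

Suppose that this has been done for all indices below $k$. Choose $\eta\in(0,1/k]$ with $\eta\|G_l\|\le\delta/4$ for all $l<k$. Take $(x_j,g_j)$ and $\theta_j$ from Lemma 6, and put $\bar x=\sum_j\theta_jx_j$.

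Let $(x(t),g(t))$ be a $1$-periodic step function that takes the value $(x_j,g_j)$ on a subinterval of $[0,1)$ of length $\theta_j$. Let $s(t)$ be the $1$-periodic function equal to $r$ on $[0,\frac12)$ and to $-r$ on $[\frac12,1)$. For an integer $m\ge k$, set

$$X(t):=\big(x(2^mt),\,s(2^mt)\big),\qquad G(t):=\big(g(2^mt),\,\gamma s(2^mt)\big).$$

Then $(X,G)\in\operatorname{gr}\widehat{\mathcal R}$. Since $\Pi_kX=(\bar x,0)$, we have $X\in C_k$. By (6),

$$\langle G,W-X\rangle\ge\delta-\gamma r^2=\delta/2\qquad\forall W\in\widehat\Omega.$$

As $m\to\infty$, the functions $X$ converge weakly to the constant $(\bar x,0)$. By (13) and the choice of $\eta$,

$$\langle G_l,(\bar x,0)-X_l\rangle\ge\delta/4\qquad\forall l<k.$$

We may therefore choose $m$, larger than all its previous values, so that $(X_k,G_k):=(X,G)$ satisfies the first inequality in (14). The functions $s(2^mt)$ with distinct $m$ are orthogonal and have norm $r$, which gives the second inequality. This completes the construction.

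Now put

$$Z_k:=\{W\in C_k:\langle G_l,W-X_l\rangle\ge0\text{ for all }l\le k\}.$$

By (13), these sets decrease to $\widehat\Omega$. By (14), $X_k\in Z_k$, and so $X_k$ solves the variational inequality for $\widehat{\mathcal R}$ on $Z_k$. Lemma 8, applied in $\widehat{\mathcal H}$, yields a smooth and convex instance with solution set $\widehat\Omega$ and $\operatorname{osc}(u_n)\ge\sqrt{\delta/\gamma}$. Letting $\delta\uparrow\Delta$ completes the proof. $\square$

For linear $\mathcal G$, we can determine in the original space exactly when no constraint qualification is needed.

**Theorem 3.** *Let $\mathcal G$ be a single-valued linear maximal monotone operator, possibly unbounded. Equip its domain with the norm $|u|:=(\langle\mathcal Gu,u\rangle+\|u\|^2)^{1/2}$. Fix $\mathcal F$, the starting point and parameters satisfying Assumption 1. The following statements are equivalent.*

*(a) There is $K>0$ such that $|\langle\mathcal Gu,v\rangle|\le K|u|\,|v|$ for all $u,v\in\operatorname{dom}\mathcal G$ (the sector condition).*

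*(b) Algorithm 1 converges strongly on every instance of (1) whose solution set meets $\operatorname{dom}\mathcal G$.*

*(c) Algorithm 1 converges weakly on every smooth and convex instance whose solution set meets $\operatorname{dom}\mathcal G$.*

**Proof.** (a)$\Rightarrow$(b). We use the standard closure of a sectorial form. Let $V$ be the Hilbert space completion of $(\operatorname{dom}\mathcal G,|\cdot|)$. By (a), the form $B(u,v)=\langle\mathcal Gu+u,v\rangle$ extends continuously to $V$, and $B(v,v)=|v|^2$.

The inclusion of $\operatorname{dom}\mathcal G$ in $\mathcal H$ extends to a continuous map $\iota:V\to\mathcal H$. If $\iota v=0$, then $B(u,v)=\langle\mathcal Gu+u,\iota v\rangle=0$ for all $u\in\operatorname{dom}\mathcal G$. By density, $B(v,v)=0$, so $v=0$. Thus $V$ is continuously embedded in $\mathcal H$.

Define $\langle\mathcal Au,v\rangle:=B(u,v)+\langle\mathcal Fu-u,v\rangle$. The operator $\mathcal A:V\to V^*$ is Lipschitz continuous and strongly monotone with constant $\min\{1,\gamma\}$. Hence Proposition 1(c) and Corollary 1 apply.

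(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that (a) fails. Let $x_0$ be the zero of $\mathcal R$, choose $e\in\operatorname{dom}\mathcal G$ with $\|e\|=1$, and put $z=x_0+3e$. The function

$$q(u):=\langle\mathcal Ru,z-u\rangle=\langle\mathcal Fu+\mathcal Gz,z-u\rangle-|z-u|^2+\|z-u\|^2$$

is $|\cdot|$-continuous on $\operatorname{dom}\mathcal G$. By strong monotonicity, $q(x_0+te)\ge2\gamma$ for $t=1,2$. Choose $\varepsilon_1\in(0,1/8)$ such that $q\ge0$ within $|\cdot|$-distance $2\varepsilon_1$ of these two points. Let $t_k=1$ for odd $k$ and $t_k=2$ for even $k$.

We choose $a_k,b_k\in\operatorname{dom}\mathcal G$ and $\varepsilon_{k+1}>0$ recursively. At stage $k$, put

$$m_k:=x_0+t_ke+\sum_{j<k}b_j.$$

The Cauchy–Schwarz inequality for the symmetric part of $\mathcal G$ gives

$$|\langle\mathcal Ga,e\rangle|\le\big(2|e|+\|\mathcal Ge\|\big)|a|\qquad\forall a\in\operatorname{dom}\mathcal G.$$

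Also, $\langle\mathcal Ga,a\rangle\le|a|^2$. Hence there is a constant $K_k$ such that

$$\langle\mathcal R(m_k+a),\theta e-a+b\rangle\ge\langle\mathcal Ga,b\rangle-K_k\tag{15}$$

whenever $|a|\le1$, $|b|\le1$ and $\theta\in[-1,1]$.

Since (a) fails, there are $a_k,b_k$ with $|a_k|,|b_k|\le\varepsilon_k$ and $\langle\mathcal Ga_k,b_k\rangle\ge K_k+1$. Set

$$x_k:=m_k+a_k,\qquad\varepsilon_{k+1}:=\frac12\min\Big\{\varepsilon_k,\frac1{1+\|\mathcal Rx_k\|}\Big\}.$$

For $l>k$, we have

$$x_l-x_k=\big[(t_l-t_k)e-a_k+b_k\big]+\Big[\sum_{k<j<l}b_j+a_l\Big],$$

and the second bracket has norm at most $2\varepsilon_{k+1}$. By (15),

$$\langle\mathcal Rx_k,x_l-x_k\rangle\ge1-2\varepsilon_{k+1}\|\mathcal Rx_k\|\ge0.$$

Moreover, $|x_k-x_0-t_ke|\le2\varepsilon_1$, so $q(x_k)\ge0$. It follows that the decreasing closed convex sets

$$Z_k:=\{w\in\mathcal H:\langle\mathcal Rx_j,w-x_j\rangle\ge0\text{ for }1\le j\le k\}$$

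all contain $z\in\operatorname{dom}\mathcal G$, and that $x_k$ solves (2) on $Z_k$.

Since $|\langle x_k-x_0,e\rangle-t_k|\le1/4$, the sequence $\{x_k\}$ does not converge weakly. By Lemma 8, (c) fails. $\square$

**Remark 2.** The proof of Lemma 8 uses only two properties of the method. Each iterate depends continuously on $c\in\mathcal B$, and the iterates converge strongly to the solution of (2) whenever there is one. The lower bound in Theorem 2 and the implication (c)$\Rightarrow$(a) in Theorem 3 therefore hold for every method with these two properties.

## 4. Applications

We now apply Corollary 1 to two problems of the kind considered in [3].

### 4.1. Split Feasibility Problems

For $i\in[I]$, let $A_i:\mathcal H\to\mathcal H_i$ be a bounded linear operator into a real Hilbert space. Let $C\subset\mathcal H$ and $Q_i\subset\mathcal H_i$ be closed and convex. The split feasibility problem [23], here with several output sets, asks for a point of

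$$\mathcal S:=\{u\in C:A_iu\in Q_i\text{ for all }i\in[I]\}.$$

**Theorem 4.** *Let $\varphi$ be proper, lower semicontinuous and convex, with $\mathcal S\cap\operatorname{dom}\varphi\ne\emptyset$. Take*

$$S_i=N_C,\qquad T_i=A_i^*(\mathrm{Id}-P_{Q_i})A_i,\qquad\mathcal F=\mathrm{Id},\qquad\mathcal G=\partial\varphi.$$

*Under Assumption 1, Algorithm 1 converges strongly to the minimizer of $\varphi+\frac12\|\cdot\|^2$ over $\mathcal S$.*

**Proof.** The operator $T_i$ is the Lipschitz continuous gradient of the convex function $\frac12d(A_i\,\cdot,Q_i)^2$, whose minimum over $C$ is zero. Hence $\Omega=\mathcal S$. Inequality (7) characterizes the stated minimizer, so Corollary 1 applies. $\square$

For instance, $\varphi$ may be the Dirichlet energy or the total variation on an $L^2$ space. One feasible point of finite energy suffices, and no Lagrange multiplier is required.

### 4.2. Elastic Net Selection

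Consider linear regression models $b_i\approx A_iu$, $i\in[I]$, which share a coefficient sequence $u\in\ell_2$. Here $A_i:\ell_2\to\mathcal H_i$ is bounded and linear, and $b_i\in\mathcal H_i$. Among the common least squares solutions, we seek the one with the smallest elastic net penalty [24,25],

$$\operatorname{pen}(u):=\sigma_1\|u\|_1+\sigma_2\|u\|_2^2,\qquad\sigma_1,\sigma_2>0.$$

Take $T_iu=A_i^*(A_iu-b_i)$, $S_i=0$, $\mathcal F=2\sigma_2\mathrm{Id}$ and $\mathcal G=\sigma_1\partial\|\cdot\|_1$. The resolvent in Step 3 is then soft thresholding at level $\sigma_1\lambda_n\tau_n$.

**Theorem 5.** *Suppose that some common least squares solution belongs to $\ell_1$. Under Assumption 1, Algorithm 1 converges in the $\ell_2$ norm to the common least squares solution that minimizes $\operatorname{pen}$.*

**Proof.** Apply Corollary 1 in case (b) of Proposition 1, with $\varphi=\sigma_1\|\cdot\|_1$. $\square$

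The domain of $\mathcal G$ consists of the finitely supported sequences. If, for example, $I=1$, $(A_1u)_j=u_{2j-1}+2u_{2j}$ and $(b_1)_j=2^{-j}$, then $\Omega$ meets $\ell_1$ but does not meet $\operatorname{dom}\mathcal G$. Theorem 5 applies to this problem although (2) has no solution.

## 5. An Example of Divergence

The following example shows that, for a general nonlinear regularizer, the condition $\Omega\cap\operatorname{dom}\mathcal G\ne\emptyset$ cannot replace $\Delta=0$, even in the plane.

**Example 1.** Let $\mathcal H=\mathbb R^2$ and $\mathcal F=\mathrm{Id}$. Let $t_k=1$ for odd $k$ and $t_k=2$ for even $k$, and put

$$x_0=(0,0),\quad g_0=(-3,0),\qquad x_k=(t_k,4^{-k}),\quad g_k=(0,-4^k)\quad(k\ge1).$$

For $1\le k<l$, we have

$$\langle g_k-g_l,x_k-x_l\rangle=4^{l-k}-2+4^{k-l}\ge\tfrac94\ge\|x_k-x_l\|^2.$$

For $k\ge1$, we have

$$\langle g_k-g_0,x_k-x_0\rangle=3t_k-1=t_k^2+1\ge\|x_k-x_0\|^2.$$

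Thus the pairs $(x_k,g_k-x_k)$, $k\ge0$, form a monotone set. Let $\mathcal G$ be a maximal monotone extension of it, so that $g_k\in\mathcal Rx_k$ for all $k$.

For $k\ge1$, the point $x_k$ solves (2) on $Z_k=\mathbb R\times(-\infty,4^{-k}]$. These sets decrease to $\Omega=\mathbb R\times(-\infty,0]$, which contains $x_0\in\operatorname{dom}\mathcal G$. Fix any starting point and any parameters satisfying Assumption 1. By Lemma 8, there is a smooth and convex instance with solution set $\Omega$ whose iterates cluster at both $(1,0)$ and $(2,0)$.

## 6. Conclusions

With one additional resolvent, the regularized Tseng method accepts any maximal monotone, strongly monotone regularizer. Under Assumption 1, it converges strongly whenever the gap (4) is zero. When $\Omega$ meets the closure of the regularizer's domain, this condition is exact for the replicated problem. We do not claim that it is necessary for every individual pair $(\mathcal R,\Omega)$ without replication.

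In the original space, the sector condition characterizes the linear terms $\mathcal G$ for which a common solution in $\operatorname{dom}\mathcal G$ always suffices. It would be interesting to find an equally explicit characterization for nonlinear terms.
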